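\documentclass[11pt,reqno]{amsproc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{One Wasserstein Geodesic Determines the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we consider an inverse problem for dynamical optimal transport on a graph with $N\ge3$ nodes. The densities are observed along one geodesic, while the edges, weights and velocities are unknown. There are two obstacles to uniqueness: (i) on a graph with cycles the continuity equation does not determine the fluxes, and (ii) hidden conservation laws may confine the observed trajectory. For the logarithmic mean and every connected weighted graph, we prove that mass and energy generate all first integrals that are rational in the densities, their logarithms and the potentials. We deduce that an arbitrarily short arc of almost every geodesic, even without its time parametrization, determines the edge set and all weights up to a common factor. Moreover, $N(N+1)/2$ snapshots suffice, and the recovery is locally Lipschitz stable. For the arithmetic mean we prove uniqueness within any countable family of graphs. For the upwind weight, uniqueness can fail on an open set of geodesics.
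\end{abstract}

\maketitle

\section{Introduction}

Optimal transport (OT) describes the cheapest way to turn one distribution into another. In the formulation of Benamou and Brenier \cite{BB}, the answer is a curve of densities with least kinetic energy. Maas \cite{Maas}, Mielke \cite{Mielke}, and Chow, Huang, Li and Zhou \cite{CHLZ} carried this formulation over to finite graphs. There the mobility of an edge is its weight times a mean $\theta$ of the densities at its ends. The logarithmic mean is the choice that makes the heat equation the gradient flow of the entropy. The resulting geodesics have been studied analytically \cite{EMW,GLM} and numerically \cite{CCDZ,CDZ}.

Chen, Cui, Dieci and Zhou \cite{CCDZ} compute these geodesics by Newton's method and apply them to topology inference. They solve the transport problem on a complete hypothesis graph and keep the edges whose velocity exceeds a threshold. This heuristic uses only the two endpoint densities. Those cannot single out a graph, since every connected graph transports one to the other. The curve between them does depend on the graph, which raises the following question.
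\begin{quote}
If mass moves optimally on an unknown network, and we see only how much of it is at each node, does one transport determine the network?
\end{quote}

Most work on inverse OT concerns the static problem, in which a cost is inferred from transport plans or optimal values \cite{GGM,SW}. Zhai and Zhang \cite{ZZ} prove that the optimal maps between \emph{all} pairs of smooth densities determine a closed Riemannian manifold's metric up to a factor. The closest problem to ours is that of Heitz et al.\ \cite{Heitz}, who numerically fit a ground metric on a graph to an observed interpolation of densities. Rancati, Maas and Locatello \cite{RML} learn a free energy in the geometry used here, with the graph given. We know of no earlier uniqueness theorem for the graph in the dynamical problem.

Two difficulties arise. First, the observer sees $N-1$ functions of time and seeks $N(N-1)/2$ weights. The continuity equation gives the fluxes only up to circulations, so the weights cannot be read off edge by edge. Second, one trajectory may satisfy algebraic relations that the system as a whole does not. It is known that rational first integrals are what can prevent identification from a single experiment \cite{OPT}. Generic metrics have no additional polynomial integrals \cite{KM}, but this says nothing about the metric of a given graph, which may be very symmetric.

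We handle both difficulties by finding all first integrals, on every graph. We treat the logarithms of the densities as independent variables and let the density of one node tend to zero. The variables of that node then move quickly along a hyperelliptic curve. A first integral induces a deformation of this curve, and we show that the deformation must be an affine change of coordinates. This restriction then spreads from node to node. The expansion follows the pattern of Poincar\'e's small-parameter proof of non-integrability \cite{Poincare}, but the small parameter is a state variable, so no assumption on the weights is needed.

Section~\ref{sec:setting} sets up the problem and its algebraic form. Section~\ref{sec:main} classifies the first integrals and proves uniqueness from an arc and from snapshots. Section~\ref{sec:examples} gives examples and treats the arithmetic and upwind weights used in \cite{CCDZ}. The lemma on the curve is proved in Appendix~\ref{app}.

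\section{Inverse OT problem on graphs}\label{sec:setting}

In this section, we recall the geodesic equation and rewrite it as a derivation of a field of rational functions.

\subsection{Wasserstein geodesics on graphs}

Let $V=\{1,\dots,N\}$ with $N\ge3$. Let $\mathcal W$ be the set of symmetric nonnegative matrices $\Omega=(\omega_{ij})$ with zero diagonal whose graph is connected. We write $\mathcal N(i)=\{j:\omega_{ij}>0\}$, and $\mathcal P_o$ for the set of strictly positive probability vectors. Until Section~\ref{sec:other}, $\theta$ is the logarithmic mean,
\[
\theta_{ij}(\rho)=\int_0^1\rho_i^{u}\rho_j^{1-u}\,du=\frac{\rho_i-\rho_j}{\log\rho_i-\log\rho_j}.
\]
For a potential $S\in\mathbb R^N$, put
\[
(L_\Omega(\rho)S)_i=\sum_j\omega_{ij}\theta_{ij}(\rho)(S_i-S_j),\qquad
H_\Omega(\rho,S)=\frac14\sum_{i,j}\omega_{ij}\theta_{ij}(\rho)(S_i-S_j)^2 .
\]
Both are linear in $\Omega$, and we also use them for weights of either sign. The geodesic equation \cite{CCDZ,CDZ} is
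\begin{equation}\label{geo}
\dot\rho_i=\frac{\partial H_\Omega}{\partial S_i},\qquad \dot S_i=-\frac{\partial H_\Omega}{\partial\rho_i}.
\end{equation}

Only differences of $S$ matter. As the edges are unknown, we fix the gauge by $p=(S_i-S_N)_{i<N}$, so the phase space is $\mathcal M=\mathcal P_o\times\mathbb R^{N-1}$. Let $\hat L_\Omega$ be $L_\Omega$ without its last row and column. In the coordinates $(\rho_i)_{i<N}$, equation \eqref{geo} is the geodesic flow of the Riemannian metric $g_\Omega=\hat L_\Omega^{-1}$, and the velocity is $\hat L_\Omega p$. Its solutions are real-analytic.

\begin{definition}
A geodesic of $\Omega$ is the density component of a solution of \eqref{geo} in $\mathcal M$. An arc is its restriction to a time interval of positive length.
\end{definition}

Replacing $(\Omega,S)$ by $(\lambda\Omega,S/\lambda)$ leaves $\rho(t)$ unchanged. Hence $\Omega$ can be recovered at best up to a factor.

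\subsection{An algebraic form of the geodesic equation}

Fix $\Omega\in\mathcal W$. Let $\mathbb K=\mathbb C(\rho,\ell,S)$ be the field of rational functions in $3N$ independent variables, where $\ell_i$ stands for $\log\rho_i$. With $\theta_{ij}=(\rho_i-\rho_j)/(\ell_i-\ell_j)$, the energy $H=H_\Omega$ and the mass $m=\sum_i\rho_i$ belong to $\mathbb K$. The derivations
\[
D_i=\frac{\partial}{\partial\rho_i}+\frac1{\rho_i}\frac{\partial}{\partial\ell_i},\qquad
\partial_i=\frac{\partial}{\partial S_i}
\]
commute, so $\{f,g\}=\sum_i(D_if\,\partial_ig-\partial_if\,D_ig)$ is a Poisson bracket. After the substitution $\ell=\log\rho$, the derivation $Xf=\{f,H\}$ is the time derivative along \eqref{geo}. Clearly $Xm=XH=0$.

We say that $f$ has \emph{bidegree} $(a,b)$ if, with $\ell$ fixed, it is homogeneous of degree $a$ in $\rho$ and of degree $b$ in $S$. Thus $m$ has bidegree $(1,0)$, $H$ has bidegree $(1,2)$, and $X$ adds $(0,1)$ to the bidegree. The subfield $\mathbb C(\rho,\ell,p)$ is preserved by $X$.

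\begin{lemma}\label{lem:log}
\textup{(i)} If $P(\rho,\ell,p)$ is a nonzero polynomial, homogeneous in $\rho$, then $P(\rho,\log\rho,p)$ does not vanish identically on $\mathcal M$.

\textup{(ii)} If a rational function of $r,y_1,y_2,\sigma$ and further variables is annihilated by
\[
Y_0=\frac{\partial}{\partial r}+\frac1r\frac{\partial}{\partial y_1}-\frac1{\sigma-r}\frac{\partial}{\partial y_2},
\]
then it does not depend on $r,y_1,y_2$.
\end{lemma}

\begin{proof}
(i) Suppose it vanishes. Continue analytically in the complex hyperplane $m=1$ around the hyperplanes $\rho_i=0$. This gives $P(\rho,\log\rho+2\pi\mathrm i n,p)=0$ for all $n\in\mathbb Z^N$. So the coefficients of $P$, as a polynomial in $\ell$, vanish on $m=1$. By homogeneity they are zero.

(ii) The function is constant along generic complex curves $y_1=\log r+c_1$, $y_2=\log(\sigma-r)+c_2$. Moving $r$ around $0$ and around $\sigma$ shows that it is $2\pi\mathrm i$-periodic in $y_1$ and in $y_2$. Being rational, it is independent of both, and then also of $r$.
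\end{proof}

We will twice use the \emph{Wronskian criterion} \cite[Chapter 1]{vdPS}. If $Y$ is a derivation of a field of characteristic zero, then $f_1,\dots,f_q$ are linearly independent over $\ker Y$ if and only if $\det(Y^{a-1}f_b)_{a,b=1}^q\ne0$.

\section{Properties of the inverse OT problem on graphs}\label{sec:main}

In this section, we show that \eqref{geo} has no hidden conservation laws in $\mathbb K$, and we deduce uniqueness and stability for the inverse problem.

\subsection{First integrals of the geodesic flow}

The motion at a nearly empty node is governed by the curve in the next lemma, whose proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:curve}
Let $\mathbb F\supset\mathbb C$ be a field, and let $b_k,\ell_k,S_k\in\mathbb F$, $1\le k\le d$, be algebraically independent over $\mathbb C$, with $d\ge2$. Let $\mathbb L=\mathbb F(x,s)$ be the function field of the curve
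\begin{equation}\label{curve}
\sum_{k=1}^d b_k\frac{(s-S_k)^2}{x-\ell_k}=1,
\end{equation}
and let a prime denote the derivation $d/dx$ of $\mathbb L$ over $\mathbb F$.

\textup{(i)} If $f\in\mathbb L\setminus\{0\}$ and $f'+nf=0$ with $n\in\mathbb Z$, then $n=0$ and $f\in\mathbb F$.

\textup{(ii)} Let $\delta$ be a derivation of $\mathbb F$ over $\mathbb C$, extended to $\mathbb L$ by $\delta x=0$. If $\delta s=f'+f$ for some $f\in\mathbb L$, then there are $c,c_0\in\mathbb F$ such that, for all $k$,
\[
\delta\ell_k=-c,\qquad \delta S_k=cS_k+c_0,\qquad \delta b_k=-2cb_k .
\]
\end{lemma}

\begin{theorem}[First integrals]\label{thm:int}
For every $\Omega\in\mathcal W$, the kernel of $X$ in $\mathbb K$ is $\mathbb C(m,H)$.
\end{theorem}

\begin{proof}
Since $N\ge3$, some node $o$ has at least two neighbors. Write $(\varepsilon,x,s)=(\rho_o,\ell_o,S_o)$, and let $z$ denote the variables of all other nodes. Let $H_0(z)$ be the part of $H$ coming from edges that avoid $o$. The energy is affine in $\varepsilon$, and its value at $\varepsilon=0$ is
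\begin{equation}\label{eta}
\eta=H_0(z)+h(z,x,s),\qquad
h=-\frac12\sum_{k\in\mathcal N(o)}\omega_{ok}\rho_k\frac{(s-S_k)^2}{x-\ell_k}.
\end{equation}
The elements $z,\eta,x$ are algebraically independent. Put $\mathbb F=\mathbb C(z,\eta)$ and $\mathbb L=\mathbb C(z,x,s)$. Then $h=\eta-H_0\in\mathbb F$, and $\mathbb L$ is the field of Lemma~\ref{lem:curve} with
\[
b_k=-\frac{\omega_{ok}\rho_k}{2h},\qquad k\in\mathcal N(o).
\]
If subscripts denote partial derivatives in the variables $(z,x,s)$, then $f'=f_x-(h_x/h_s)f_s$.

\emph{Step 1: the leading coefficient.}
Expand elements of $\mathbb K=\mathbb L(\varepsilon)$ in Laurent series in $\varepsilon$. Since $D_o=\partial/\partial\varepsilon+\varepsilon^{-1}\partial/\partial x$, for $f\in\mathbb L$ we have
\begin{equation}\label{expand}
X(\varepsilon^nf)=\varepsilon^{n-1}h_s\,(f'+nf)+O(\varepsilon^n).
\end{equation}
Let $F\ne0$ satisfy $XF=0$. By \eqref{expand} and Lemma~\ref{lem:curve}(i), $F$ has order zero in $\varepsilon$, and its leading coefficient is an element $\Phi(z,\eta)$ of $\mathbb F$.

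\emph{Step 2: the next coefficient.}
Write $F=\Phi(z,H)+\varepsilon f+O(\varepsilon^2)$ with $f\in\mathbb L$. Let $D_j$ and $\partial_j$, $j\ne o$, act on $\mathbb F$ with $\eta$ held fixed. They define a Poisson bracket on $\mathbb F$. Put
\[
\delta=\{\Phi,\cdot\}=\sum_{j\ne o}\bigl((D_j\Phi)\partial_j-(\partial_j\Phi)D_j\bigr),
\]
and extend $\delta$ to $\mathbb L$ by $\delta x=0$. Because $XH=0$,
\[
X\bigl(\Phi(z,H)\bigr)\big|_{\varepsilon=0}
=\sum_{j\ne o}\bigl(D_j\Phi\,\partial_j(H_0+h)-\partial_j\Phi\,D_j(H_0+h)\bigr),
\]
where $H_0+h$ is differentiated at fixed $x,s$. Applying $\delta$ to \eqref{eta} and using $\delta\eta=0$ shows that this sum equals $-h_s\,\delta s$. By \eqref{expand}, the constant term of $XF=0$ is therefore
\[
\delta s=f'+f .
\]
Lemma~\ref{lem:curve}(ii) now gives $c,c_0\in\mathbb F$. We have $\delta\rho_j=\rho_j\,\delta\ell_j$ by the definition of $\delta$, and $h$ is a constant multiple of $\rho_k/b_k$. Hence
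\begin{equation}\label{rigid}
\delta\rho_k=-c\rho_k,\quad \delta S_k=cS_k+c_0\quad(k\in\mathcal N(o)),\qquad \delta h=ch .
\end{equation}

\emph{Step 3: propagation through the graph.}
From now on we work in $\mathbb F$. Define $\delta_0$ and $\alpha_j,\beta_j\in\mathbb F$ by
\[
\delta_0=\sum_{j\ne o}\bigl(-c\rho_jD_j+(cS_j+c_0)\partial_j\bigr),\qquad
\delta-\delta_0=\sum_{j\ne o}(\alpha_jD_j+\beta_j\partial_j).
\]
If $\phi(z)$ has bidegree $(a,b)$ and involves $\ell$ and $S$ only through differences, then
\begin{equation}\label{euler}
\delta_0\phi=(b-a)c\,\phi .
\end{equation}
Let $U=\{j\ne o:\alpha_j=\beta_j=0\}$. By \eqref{rigid}, $\mathcal N(o)\subset U$, so $|U|\ge2$. Take any distinct $k,l\in U$, and let $\mathcal B$ be the set of nodes outside $U\cup\{o\}$ that are adjacent to $k$ or $l$. We claim that $\mathcal B$ is empty.

Put $\sigma=\rho_k+\rho_l$. Then $\delta\sigma=-c\sigma$, so $\delta$ annihilates $\sigma h$ and $\sigma(S_k-S_l)$. By the Jacobi identity, $\delta$ commutes with
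\[
Y=\{\cdot,\sigma(S_k-S_l)\}=\sigma(D_k-D_l)-(S_k-S_l)(\partial_k+\partial_l).
\]
Hence, for $n\ge1$, $\delta$ annihilates $Y^n(\sigma h)=-\sigma Y^nH_0$. This function has bidegree $(2,2)$ and involves only differences of $\ell$ and $S$, so $\delta_0$ annihilates it too. For $j\ne k,l$, the derivations $D_j,\partial_j$ commute with $Y$ and annihilate $\sigma$. If such a $j$ is adjacent to neither $k$ nor $l$, then $Y$ annihilates $D_jH_0$ and $\partial_jH_0$. Applying $\delta-\delta_0$ thus gives
\begin{equation}\label{system}
\sum_{j\in\mathcal B}\bigl(\alpha_jY^nD_jH_0+\beta_jY^n\partial_jH_0\bigr)=0,\qquad n\ge1 .
\end{equation}

We next show that the elements $YD_jH_0$ and $Y\partial_jH_0$, $j\in\mathcal B$, are linearly independent over $\ker Y$. Replace the variables $\rho_l,S_k,S_l$ by
\[
\sigma,\qquad S_k-S_l,\qquad \rho_kS_k+\rho_lS_l,
\]
all of which lie in $\ker Y$. Then $Y=\sigma Y_0$ with $(r,y_1,y_2)=(\rho_k,\ell_k,\ell_l)$. By Lemma~\ref{lem:log}(ii), elements of $\ker Y$ involve neither $\ell_k$ nor $\ell_l$. A linear relation with coefficients $u_j,v_j\in\ker Y$ means that
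\begin{equation}\label{relation}
\sum_{j\in\mathcal B}(u_jD_jH_0+v_j\partial_jH_0)\in\ker Y .
\end{equation}
Let $j\in\mathcal B$ be adjacent to $k$, say, and regard \eqref{relation} as a function of $\ell_k$. A pole at $\ell_k=\ell_j$ can come only from the $j$th summand, through the term
\[
\frac{\omega_{jk}}2\,\frac{(\rho_j-\rho_k)(S_j-S_k)^2}{\ell_j-\ell_k}
\]
of $H_0$. There $D_jH_0$ has a double pole and $\partial_jH_0$ has a simple pole. Since \eqref{relation} has no pole, $u_j=0$ and then $v_j=0$.

The Wronskian criterion and \eqref{system} now give $\alpha_j=\beta_j=0$ for $j\in\mathcal B$. As $\mathcal B\cap U=\emptyset$, the claim follows. So $U\cup\{o\}$ contains all neighbors of its elements. By connectedness it equals $V$, that is, $\delta=\delta_0$.

\emph{Step 4: conclusion.}
By \eqref{euler} and \eqref{rigid},
\[
cH_0=\delta H_0=-\delta h=-c(\eta-H_0).
\]
Thus $c=0$. It follows that $\partial_j\Phi=0$ and $D_j\Phi=c_0$ for all $j\ne o$. Apply Lemma~\ref{lem:log}(ii) to each $D_k-D_l$ with $k,l\ne o$. We obtain $\Phi=R(\sum_{j\ne o}\rho_j,\eta)$ for a rational function $R$. The first integral $F-R(m,H)$ vanishes at $\varepsilon=0$, so it is zero by Step~1.
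\end{proof}

\subsection{Uniqueness from one geodesic}

We first pass from the flow to a single trajectory. This use of a Wronskian is classical in the study of invariant varieties; see \cite{Pereira}.

\begin{lemma}\label{lem:dense}
Let $\mathcal Q$ be a finite-dimensional space of polynomials in $(\rho,\ell,p)$, all of one bidegree. There is an open set of full measure in $\mathcal M$ such that, for initial data in this set, no nonzero $P\in\mathcal Q$ vanishes along the solution on a time interval of positive length.
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_q$ be a basis. The monomials $m^aH^b$ have distinct bidegrees. So a relation among the $P_i$ with coefficients in $\mathbb C[m,H]$ splits into relations over $\mathbb C$, and is trivial. By Theorem~\ref{thm:int}, the $P_i$ are linearly independent over $\ker X$. Hence $W=\det(X^{a-1}P_b)\ne0$.

Multiplying $W$ by powers of the $\rho_i$ and $\ell_i-\ell_j$ gives a polynomial that is homogeneous in $\rho$. By Lemma~\ref{lem:log}(i) and analyticity, the set where the $\rho_i$ are distinct and $W\ne0$ is open and has full measure. If $P$ vanishes on an interval, then by analyticity all its time derivatives vanish at $t=0$. For initial data in this set, that forces $P=0$.
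\end{proof}

\begin{theorem}[One geodesic determines the graph]\label{thm:main}
For every $\Omega\in\mathcal W$ there is an open set $\mathcal U_\Omega\subset\mathcal M$ of full measure with the following property. Let $\gamma$ be any arc of a geodesic of $\Omega$ with initial data in $\mathcal U_\Omega$, and let $\widetilde\Omega\in\mathcal W$. Suppose that either
\begin{enumerate}
\item[(a)] $\gamma$ has constant speed with respect to $g_{\widetilde\Omega}$, or
\item[(b)] some regular reparametrization of $\gamma$ is a geodesic of $\widetilde\Omega$.
\end{enumerate}
Then $\widetilde\Omega$ is a positive multiple of $\Omega$. In particular, the two graphs have the same edges.

Moreover, if $Z$ is real symmetric with zero diagonal and $H_Z(\rho(t),S(t))$ is constant along $\gamma$, then $Z\in\mathbb R\Omega$.
\end{theorem}

\begin{proof}
Write $g,\tilde g$ for the two metrics and $\Gamma,\widetilde\Gamma$ for their Christoffel symbols. Put $\xi=\hat L_\Omega p$ and $Q=(\widetilde\Gamma-\Gamma)(\xi,\xi)$. For $\lambda\in\mathbb R$, consider the functions
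\begin{equation}\label{tests}
\tilde g(\xi,\xi)-\lambda g(\xi,\xi),\qquad Q^a\xi^b-Q^b\xi^a,\qquad H_Z-\lambda H_\Omega .
\end{equation}
The coordinate derivatives on $\mathcal P_o$ are $D_a-D_N$. So each function in \eqref{tests} is an element of $\mathbb C(\rho,\ell,p)$ of a fixed bidegree. Multiply it by fixed powers of $\det\hat L_\Omega$, $\det\hat L_{\widetilde\Omega}$, the $\rho_i$ and the $\ell_i-\ell_j$. This gives a polynomial in $(\rho,\ell,p)$ of fixed bidegree, whose coefficients are polynomials in $(\widetilde\Omega,Z,\lambda)$. These polynomials lie in finitely many spaces $\mathcal Q$ that do not depend on $(\widetilde\Omega,Z,\lambda)$.

Let $\mathcal U_\Omega$ be the intersection of $\{p\ne0\}$ with the sets constructed in Lemma~\ref{lem:dense} for these spaces. Then any function in \eqref{tests} that vanishes along $\gamma$ vanishes on all of $\mathcal M$. Since $g(\xi,\xi)=2H_\Omega$ is a positive constant along $\gamma$, this proves the last assertion. It also gives $\tilde g=\lambda g$ in case (a).

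In case (b), $Q$ is parallel to $\xi$ along $\gamma$, and hence everywhere. As $Q$ is quadratic in $\xi$, we have $Q=2\psi(\xi)\xi$ for a one-form $\psi$. We now use Painlev\'e's integral for metrics with the same geodesics (see \cite{TM}), whose derivation is short. Taking the trace of $\widetilde\Gamma-\Gamma$ in dimension $N-1$ gives
\[
2N\psi=d\log(\det\tilde g/\det g).
\]
Along any geodesic of $g$,
\[
\frac d{dt}\tilde g(\xi,\xi)=2\tilde g(Q,\xi)=4\psi(\xi)\,\tilde g(\xi,\xi).
\]
Thus $I=\tilde g(\xi,\xi)^N(\det g/\det\tilde g)^2$ is conserved. It belongs to $\mathbb K$ and has bidegree $(N,2N)$, and $XI=0$ by Lemma~\ref{lem:log}(i). By Theorem~\ref{thm:int} and homogeneity, $I$ is a constant multiple of $H^N$.

In both cases, $\tilde g=\varphi(\rho)g$ for a positive function $\varphi$. Hence $L_\Omega=\varphi L_{\widetilde\Omega}$. The off-diagonal entries give $\omega_{ij}=\varphi\,\tilde\omega_{ij}$, which completes the proof.
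\end{proof}

\begin{remark}
Genericity can also be stated for the boundary value problem. The map $(\rho(0),p(0))\mapsto(\rho(0),\rho(1))$ is smooth between manifolds of equal dimension, so it preserves null sets. Hence, for almost every pair $(\mu,\nu)$, every geodesic in $\mathcal P_o$ from $\mu$ to $\nu$ determines $\Omega$ up to a factor.
\end{remark}

\subsection{Recovery from finitely many snapshots}

We now replace the arc by finitely many observations. The dimension count below follows Sontag \cite{Sontag}.

\begin{proposition}\label{prop:snap}
Let $\rho:[0,T]\to\mathcal P_o$ be a geodesic of $\Omega$ with initial data in $\mathcal U_\Omega$. Suppose that $\Omega$ has at most $n$ edges, and put $M=n+N-1$. For almost every $(t_1,\dots,t_M)\in(0,T)^M$ the following hold.

\textup{(i)} Let $\widetilde\Omega\in\mathcal W$ have at most $n$ edges. If a geodesic of $\widetilde\Omega$ on $[0,T]$ agrees with $\rho$ at $0,t_1,\dots,t_M$, then $\widetilde\Omega$ is a multiple of $\Omega$.

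\textup{(ii)} Let $E^*$ be a set of at most $n$ pairs containing the edges of $\Omega$. Fix $\rho(0)$, and let $\widetilde\Omega$ range over real weights on $E^*$ with the same sum as those of $\Omega$. Then the map
\[
(\widetilde\Omega,\tilde p(0))\mapsto(\tilde\rho(t_1),\dots,\tilde\rho(t_M))
\]
has an injective Jacobian at $(\Omega,p(0))$.
\end{proposition}

\begin{proof}
(i) There are finitely many edge sets, so fix one with at most $n$ pairs. By scaling, also fix the sum of the weights. Then $y=(\widetilde\Omega,\tilde p(0))$ lies in an affine space of dimension $r\le M-1$. Let $O$ be the open set of $y$ for which the solution $\rho_y$ starting from $\rho(0)$ exists on $[0,T]$. Put $\phi(y,t)=|\rho_y(t)-\rho(t)|^2$.

Suppose $\phi(y,\cdot)\not\equiv0$ and $\phi(y,t_i)=0$ for all $i$. By analyticity there are integers $a_i\ge0$ with
\[
\partial_t^{a_i}\phi(y,t_i)=0,\qquad \partial_t^{a_i+1}\phi(y,t_i)\ne0,\qquad 1\le i\le M .
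\]
For each of the countably many choices of $(a_i)$, these conditions define an $r$-dimensional submanifold of $O\times(0,T)^M$. Its projection to $(0,T)^M$ is null. So for almost all times, agreement of the snapshots implies $\rho_y\equiv\rho$, and Theorem~\ref{thm:main} applies.

(ii) Suppose that a variation $(Z,w)$ of $y$ produces zero first-order variation of $\rho$ on $[0,T]$. For nearby $y$, the energy $\frac12g_{\widetilde\Omega}(\dot\rho_y,\dot\rho_y)$ is constant in time. The metric varies by $-g\hat L_Zg$, so the energy varies by $-H_Z(\rho,S)$, which is therefore constant in time. Theorem~\ref{thm:main} gives $Z\in\mathbb R\Omega$, and the normalization gives $Z=0$. The variation $\hat L_\Omega w$ of the initial velocity vanishes, so $w=0$.

Thus every nonzero variation of $y$ produces an analytic variation of $\rho$ with isolated zeros. As long as the Jacobian has a kernel, almost every additional time lowers its dimension. Fubini's theorem gives the claim.
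\end{proof}

\begin{remark}
With no prior information on the edges, $N(N+1)/2$ snapshots suffice. For graphs of bounded degree, $O(N)$ suffice. By \textup{(ii)}, the normalized weights depend on the snapshots in a locally Lipschitz way, and the Gauss--Newton method for exact data converges locally quadratically. We do not estimate the constants. When $E^*$ is complete, counting equations shows that \textup{(ii)} requires more than $N/2$ snapshots.
\end{remark}

\section{Examples and comparisons}\label{sec:examples}

In this section, we examine which assumptions of Theorem~\ref{thm:main} are needed.

\subsection{Exceptional geodesics and the heat flow}

\begin{example}[Symmetric data]
Suppose that exchanging two nodes $i,j$ preserves $\Omega$ and the initial data. Then $S_i=S_j$ for all time, and the value of $\omega_{ij}$ does not affect the solution. For instance, a symmetric geodesic of the unweighted three-node path is also a geodesic of the triangle. So an exceptional set of data cannot be avoided.
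\end{example}

\begin{example}[One heat trajectory is not enough]
Consider the entropy gradient flow of the same metric, $\dot\rho_i=\sum_j\omega_{ij}(\rho_j-\rho_i)$. On the complete graph with unit weights, $\rho_i(t)=1/N+e^{-Nt}(\mu_i-1/N)$. This curve also solves the equation for $\Omega+Z$ whenever $\sum_jz_{ij}(\mu_j-\mu_i)=0$ for all $i$. These are at most $N-1$ conditions on $N(N-1)/2$ unknowns. Hence no single heat trajectory determines this weighted graph, although almost every geodesic does.
\end{example}

\subsection{Comparison with other weight functions}\label{sec:other}

For the arithmetic mean $\theta_{ij}=(\rho_i+\rho_j)/2$, Theorem~\ref{thm:int} is false. On the complete graph with unit weights,
\[
\frac d{dt}(S_i-S_j)=-\frac14(S_i-S_j)\Bigl(N(S_i+S_j)-2\sum_kS_k\Bigr),
\]
so for $N\ge4$ the cross-ratio of any four potentials is conserved. We can still prove a weaker uniqueness statement, which covers unweighted graphs and rational weights.

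\begin{proposition}[Arithmetic mean]
Let $\theta$ be the arithmetic mean, let $\Omega\in\mathcal W$, and let $\mathcal C\subset\mathcal W$ be countable. For almost all initial data, an arc of the geodesic of $\Omega$ is a geodesic of $\widetilde\Omega\in\mathcal C$ only if $\widetilde\Omega$ is a multiple of $\Omega$.
\end{proposition}

\begin{proof}
The analytic function $Q=(\widetilde\Gamma-\Gamma)(\xi,\xi)$ vanishes along a shared arc, and hence at the initial data. So it suffices to show that $Q\equiv0$ forces proportionality.

If $Q\equiv0$, the tensor $\hat L_{\widetilde\Omega}$ is parallel for $g_\Omega$. The eigenvalues of $\hat L_\Omega^{-1}\hat L_{\widetilde\Omega}$ are then constant. Let $\lambda$ be the least one, and put $Z=\widetilde\Omega-\lambda\Omega$. The tensor $\hat L_Z$ is parallel, positive semidefinite and singular. Write
\[
H_Z=\sum_i\rho_iq_i^Z,\qquad q_i^Z=\frac14\sum_jz_{ij}(S_i-S_j)^2 .
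\]
Since $H_Z\ge0$ for all $\rho$ and $S$, all $z_{ij}\ge0$. Since $\hat L_Z$ is singular, the graph of $Z$ is disconnected. Since it is parallel, $\{H_Z,H_\Omega\}=0$. The coefficient of $\rho_i$ in this identity gives
\begin{equation}\label{comm}
\sum_j(S_i-S_j)\bigl[\omega_{ij}(q_i^Z-q_j^Z)-z_{ij}(q_i^\Omega-q_j^\Omega)\bigr]=0 .
\end{equation}
Suppose $Z\ne0$. Choose a component $V_1$ of its graph with at least two nodes, and a node $i\notin V_1$ adjacent to $V_1$ in $\Omega$. Let $S$ vanish off $V_1$ and take distinct positive values on $V_1$. The left side of \eqref{comm} is then $\sum_{j\in V_1}\omega_{ij}S_jq_j^Z>0$, a contradiction.
\end{proof}

\begin{example}[Upwind weight]
With the upwind weight of \cite{CCDZ} and the rates $a_{ij}=\omega_{ij}(S_j-S_i)^+$, the geodesic equation is
\[
\dot\rho_i=\sum_j(a_{ji}\rho_j-a_{ij}\rho_i),\qquad \dot S_i=-\frac12\sum_ja_{ij}(S_j-S_i).
\]
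Take the path $1,2,3,4,5$ with unit weights, and the open set of data with $S_3>S_1>S_2$ and $S_3>S_5>S_4$. Then $S_1,S_3,S_5$ are constant, while $S_2,S_4$ decrease. Normalize $S_3=0$ and put $\kappa=S_1/S_5>0$. Multiply $S_4,S_5$ by $\kappa$, and divide $\omega_{34},\omega_{45}$ by $\kappa$. This gives a solution with the same rates, in which nodes $1$ and $5$ have equal potentials. An edge $(1,5)$ of any weight can now be added without effect. So every geodesic in an open set is shared by the path and a weighted five-cycle.
\end{example}

\section{Conclusion}

For the logarithmic mean, the geodesic flow of a connected weighted graph with at least three nodes has no rational conservation laws beyond mass and energy. As a result, the node densities along one generic transport determine the network up to scale, and finitely many snapshots are enough.

Two questions remain. We have not decided whether one generic geodesic determines arbitrary real weights for the arithmetic mean. We also do not know whether $O(N)$ snapshots suffice for dense graphs.

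\appendix

\section{Deformations of the hyperelliptic curve}\label{app}

In this section, we prove Lemma~\ref{lem:curve}. Points and Puiseux expansions are taken over an algebraic closure of $\mathbb F$, to which $\delta$ extends uniquely.

Write \eqref{curve} as $As^2-2Bs+C=1$, where
\[
A=\sum_k\frac{b_k}{x-\ell_k},\qquad B=\sum_k\frac{b_kS_k}{x-\ell_k},\qquad C=\sum_k\frac{b_kS_k^2}{x-\ell_k}.
\]
Then $s=(B+\sqrt\Delta)/A$, with
\[
\Delta=B^2-AC+A=A-\sum_{k<l}\frac{b_kb_l(S_k-S_l)^2}{(x-\ell_k)(x-\ell_l)} .
\]
Let $\Pi=\prod_k(x-\ell_k)$. Both $\Pi A$ and $\Pi\Delta$ are polynomials of degree $d-1$ with leading coefficient $\sum_kb_k$. Their zeros are simple and differ from the $\ell_k$. Indeed, by algebraic independence it is enough to check this for one specialization. For $b_k=1$, $\ell_k=k$ and $S_k=0$, both polynomials equal $\Pi'$, and Rolle's theorem applies.

The zeros of $A$ are algebraic over $\mathbb C(b,\ell)$. At each of them $B$ is a nonzero linear form in the $S_k$, so $\Delta=B^2\ne0$ there.

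The curve is therefore a double cover of the $x$-line, branched over the zeros of $\Delta$, the points $\ell_k$, and $\infty$. Let $*$ exchange the two sheets, so that $s-s^*=2\sqrt\Delta/A$. With orders measured in a local parameter, we have the following.
\begin{enumerate}
\item At a finite branch point, $s$ is regular and $s-s^*$ has a simple zero. Over $\ell_k$, $s=S_k+s_1(x-\ell_k)^{1/2}+\cdots$ with $s_1\ne0$.
\item Over a zero of $A$, $s$ has a simple pole on one sheet and is regular on the other.
\item At $\infty$, both $s$ and $s-s^*$ have simple poles.
\item At all other points, $s$ is regular and $s\ne s^*$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
(i) The Puiseux expansion at $\infty$ shows that $f'/f$ vanishes there, so $n=0$. Write $f=u+v\sqrt\Delta$ with $u,v\in\mathbb F(x)$. Then $f'=0$ implies that $u$ and $v^2\Delta$ are constant. Since $\Delta$ has a simple pole in $x$, we get $v=0$.

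(ii) We first show that $f$ has only simple poles, located at poles of $s$. At a point over a finite $x_0$, with ramification index $e\in\{1,2\}$, expand $s=\sum_ns_n(x-x_0)^{n/e}$. Then
\begin{equation}\label{puiseux}
\delta s=\sum_n(\delta s_n)(x-x_0)^{n/e}-(\delta x_0)\,s' .
\end{equation}
So $\delta s$ has a pole of order at most $e$ if $s$ is regular, and at most $e+1$ if $s$ has a pole. A pole of $f$ of order $r\ge1$ gives a pole of $f'+f$ of order exactly $r+e$. This proves the assertion at finite points. At $\infty$, $\delta s$ has at most a simple pole, and $f'+f$ has the same order as $f$.

Now put $c=(f-f^*)/(s-s^*)\in\mathbb F(x)$. The numerator vanishes at the finite branch points. By (1)--(4), $c$ has no poles, so $c\in\mathbb F$. The function $c_0=f-cs$ is invariant under $*$. It has no pole over a zero of $A$, being regular on one sheet. It has no pole at $\infty$, where its order is even and at least $-1$. Hence $c_0\in\mathbb F$, and
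\[
\delta s=cs'+cs+c_0 .
\]

Compare this with \eqref{puiseux} at $x_0=\ell_k$, where $s'$ has a pole. The polar terms give $\delta\ell_k=-c$, and the constant terms then give $\delta S_k=cS_k+c_0$.

It follows that the derivation $\delta-c\,d/dx$ annihilates $x-\ell_k$ and multiplies $s-S_k$ by $c$. Applied to \eqref{curve}, it yields
\[
\sum_k(\delta b_k+2cb_k)\frac{(s-S_k)^2}{x-\ell_k}=0 .
\]
Divide by $s^2$ and evaluate at the poles of $s$. The function $R(x)=\sum_k(\delta b_k+2cb_k)/(x-\ell_k)$ vanishes at the $d-1$ zeros of $A$, and $xR(x)$ vanishes at $\infty$. So $\Pi R$ has degree at most $d-2$ and has $d-1$ zeros. Thus $R=0$, that is, $\delta b_k=-2cb_k$ for all $k$.
\end{proof}

\end{document}
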